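\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ind}{ind}

\title{Approximate Fixed Points of Lower Semicontinuous Maps\\ and Projected Solutions: the Role of $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

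\begin{document}
\maketitle

\begin{abstract}
Cotrina and Z\'u\~niga derived the existence of projected solutions of quasi-equilibrium problems in $\R^n$ from a fixed point theorem for lower semicontinuous maps whose values are convex but need not be closed. We determine in which dual Banach spaces that theorem survives up to an arbitrarily small error in norm. A Banach space $E$ contains no isomorphic copy of $\ell_1$ if and only if every weak$^*$ lower semicontinuous self-map $\Phi$, with non-empty convex values, of a non-empty weak$^*$ compact convex subset of $E^*$ satisfies $\inf_x\dist(x,\Phi(x))=0$. Neither separability nor closed values are assumed. This follows from a sharp estimate which holds on every compact convex subset of a Hausdorff locally convex space. As a consequence, we obtain exact projected solutions of quasi-equilibrium problems, quasi-variational inequalities and generalized Nash games in duals of spaces without $\ell_1$, under Lipschitz, lower semicontinuity and closedness assumptions on the data. The result for quasi-equilibrium problems fails in the dual of every space that contains $\ell_1$.
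\bigskip

\noindent{\bf Keywords}: Lower semicontinuous map, Approximate fixed point, Quasi-equilibrium problem, Projected solution, Spaces not containing $\ell_1$

\bigskip

\noindent{\bf MSC (2020)}: 47H10, 46B20, 54C65, 49J40
\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a normed space, $P_C$ the metric projection onto $C$, $K$ a set-valued map on $C$ whose values may leave $C$, and $f$ a bifunction. A point $x\in C$ is a \emph{projected solution} of the quasi-equilibrium problem if, for some $z$,
\begin{align}\label{QEP}
x\in P_C(z),\quad z\in K(x)\quad\mbox{and}\quad f(z,y)\geq0\ \mbox{ for all }y\in K(x).\tag{QEP}
\end{align}
It is a projected solution of the Minty quasi-equilibrium problem if, for some $z$,
\begin{align}\label{MQEP}
x\in P_C(z),\quad z\in K(x)\quad\mbox{and}\quad f(y,z)\leq0\ \mbox{ for all }y\in K(x).\tag{MQEP}
\end{align}
Projected solutions are due to Aussel, Sultana and Vetrivel \cite{ASV}. Cotrina and Z\'u\~niga \cite{CZ} defined them for bifunctions and, following Cubiotti \cite{Cub}, proved their existence in $\R^n$ without upper semicontinuity of $K$. Their two main theorems and their KKM theorem rest on the following fact \cite[Corollary 2.3]{CZ}:
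\begin{align}\label{FP}
\begin{array}{l}
\mbox{a lower semicontinuous self-map, with non-empty convex values,}\\
\mbox{of a non-empty compact convex subset of $\R^n$ has a fixed point.}
\end{array}\tag{FP}
\end{align}
It matters that the values need not be closed, because \eqref{FP} is applied to the strict sublevel sets of $f$.

In infinite dimensions two substitutes for \eqref{FP} are known. Wu's theorem \cite{Wu} gives a fixed point when the range is compact and metrizable and the values are closed. Without these two restrictions there are almost fixed points, for the same topology in which the set is compact; see Park \cite{Park}. For a weak$^*$ compact set, the first result requires weak$^*$ closed values, and the second gives no information about the norm distance from $x$ to $\Phi(x)$. As for equilibria, Cubiotti and Yao \cite{CY} remove upper semicontinuity while working in the norm topology. Bianchi, Miglierina and Ramazannejad \cite{BMR} obtain projected solutions on weakly compact sets, for a weakly closed constraint map and under asymptotic regularity of an iterative scheme.

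Our aim is to find out when \eqref{FP} holds up to an arbitrarily small error in norm. We prove that, for a Banach space $E$, the following are equivalent:
\begin{enumerate}
\item $E$ contains no isomorphic copy of $\ell_1$;
\item $\inf_{x\in X}\dist(x,\Phi(x))=0$ for every non-empty weak$^*$ compact convex set $X\subset E^*$ and every weak$^*$ lower semicontinuous map $\Phi:X\tos X$ with non-empty convex values.
\end{enumerate}
Thus the second statement is true in all reflexive spaces, in $\ell_1(I)=c_0(I)^*$ and in the trace class, and it is false in $L^\infty[0,1]$ and in the space of measures on $[0,1]$.

The equivalence comes from a quantitative result, Theorem \ref{main}. It applies to any compact convex subset of a Hausdorff locally convex space, with distances measured by a uniformly bounded family $B$ of continuous affine functions. It says that a closed coincidence problem which is solvable for all continuous maps is solvable for all lower semicontinuous convex-valued maps, up to an error given by a combinatorial index $\ind(B)$. For fixed points, the worst error lies between $\ind(B)/2$ and $\ind(B)$, and both constants are optimal. The usual route through a continuous approximate selection is not available: already in $\ell_1$, such a selection may not exist, and the infimum may not be attained (Example \ref{ex}).

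The absence of $\ell_1$ has appeared in two related places. Kalenda \cite{Kal} (see also \cite{BKL}) connected it with weak approximate fixed point sequences of norm continuous single-valued maps in $E$. There the continuity is strong and the approximation is weak, which is the opposite of our situation. It is also equivalent to the existence of small convex combinations of weak$^*$ slices in the dual; see \cite{GGMS}, which builds on work of Bourgain. From this one can read off the special case of our equivalence in which all values of $\Phi$ have the same closure. The difficulty here lies in the dependence of the closure on the point.

Although the fixed points are approximate, the projected solutions that we derive from them are exact. For this we assume that $P_C$ has a closed graph, that $K$ is lower semicontinuous and satisfies a closedness condition on its feasible points, that $f$ is uniformly Lipschitz in its second argument, and that certain level maps of $f$ are lower semicontinuous. No weak$^*$ semicontinuity of $f$ is required.

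Section \ref{preli} fixes the notation. Section \ref{obstr} relates the index to $\ell_1$ and contains the counterexamples. Section \ref{mainsec} proves the main estimate, the equivalence above and the existence of projected solutions. Section \ref{appl} treats quasi-variational inequalities and generalized Nash games.

\section{Basic definitions and preliminaries}\label{preli}

All vector spaces are real. A \emph{compact space} is non-empty, compact and Hausdorff. A \emph{compact convex set} is a non-empty compact convex subset of a Hausdorff locally convex space. A metrizable compact convex set is affinely homeomorphic to a norm compact subset of $\ell_2$, since countably many continuous affine functions separate its points.

For a set-valued map $\Phi:T\tos X$ and $V\subset X$, put
\[
\Phi^-(V)=\{t\in T:~\Phi(t)\cap V\neq\emptyset\}.
\]
The map $\Phi$ is \emph{lower semicontinuous (lsc)} if $\Phi^-(V)$ is open for every open $V$. Empty values are allowed; the set where an lsc map is empty is closed. We write $\overline\Phi(t)$ for the closure of $\Phi(t)$. We use the following standard facts without further mention.
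\begin{itemize}
\item $\Phi$ is lsc if and only if $\overline\Phi$ is lsc.
\item Convex hulls and finite products of lsc maps are lsc.
\item Let $\Phi$ be lsc, $D\subset T$ closed, and $\Phi_0:D\tos X$ lsc with $\Phi_0(t)\subset\Phi(t)$. Then the map equal to $\Phi_0$ on $D$ and to $\Phi$ elsewhere is lsc; see \cite[Lemma 4.2]{CZ}.
\end{itemize}

We need two classical theorems; see \cite[Theorem 3.2$''$]{Mic} and \cite{Fan,Gli}.

\begin{theorem}[Michael]\label{michael}
Let $\Psi$ be an lsc map from a compact space to a Banach space, with non-empty closed convex values. If $w\in\Psi(t)$, then $\Psi$ has a continuous selection $g$ with $g(t)=w$.
\end{theorem}

\begin{theorem}[Fan, Glicksberg]\label{kfg}
A set-valued self-map of a compact convex set, with closed graph and non-empty convex values, has a fixed point.
\end{theorem}

A \emph{test family} on a compact convex set $X$ is a non-empty, uniformly bounded family $B$ of continuous affine functions on $X$. It defines
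\[
d_B(x,y)=\sup_{\varphi\in B}|\varphi(x)-\varphi(y)|\qquad\mbox{and}\qquad d_B(x,S)=\inf_{y\in S}d_B(x,y).
\]
The pseudometric $d_B$ is a lower semicontinuous function on $X\times X$, but in general it is not continuous. The notion of independence below is the one used by Rosenthal \cite{Ros}.

\begin{definition}
Let $r<s$. A sequence $(\varphi_n)$ of functions on $X$ is \emph{$(r,s)$-independent} if, for every $m$ and every $a\in\{0,1\}^m$, there is $x\in X$ such that, for $n\leq m$,
\[
\varphi_n(x)\leq r\ \mbox{ if }a_n=0,\qquad \varphi_n(x)\geq s\ \mbox{ if }a_n=1.
\]
The \emph{index} $\ind(B)$ is the supremum of $s-r$ over all $r<s$ such that $B$ contains an infinite $(r,s)$-independent sequence. If there is no such sequence, $\ind(B)=0$.
\end{definition}

Replacing $B$ by $B\cup(-B)$ changes neither $d_B$ nor $\ind(B)$, because subsequences of independent sequences are independent. Multiplying $B$ by a positive number multiplies both by that number.

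In a dual Banach space $E^*$, \emph{topological terms refer to the weak$^*$ topology}, unless the norm is mentioned. Distances, projections and Lipschitz conditions always refer to the norm. The closed unit ball $B_E$ is a test family on every compact convex subset of $E^*$, and $d_{B_E}(x,y)=\|x-y\|$. We say that $E$ \emph{contains $\ell_1$} if it has a subspace isomorphic to $\ell_1$.

\section{Independent sequences and counterexamples}\label{obstr}

The first proposition is well known \cite{Ros}. We include its short proof.

\begin{proposition}\label{ell1}
If $E$ does not contain $\ell_1$, then $\ind(B_E)=0$ on every compact convex set $X\subset E^*$. If $E$ contains $\ell_1$, then $\ind(B_E)>0$ on $X=B_{E^*}$.
\end{proposition}
\begin{proof}
Let $(e_n)\subset B_E$ be $(r,s)$-independent on $X$. Given $c_1,\dots,c_m\in\R$, choose $x\in X$ for the pattern with $a_n=1$ exactly when $c_n\geq0$, and $x'\in X$ for the opposite pattern. Then
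\[
(s-r)\sum|c_n|\leq\Big\langle x-x',\sum c_ne_n\Big\rangle\leq\diam(X)\,\Big\|\sum c_ne_n\Big\|,
\]
so $E$ contains $\ell_1$. Conversely, suppose that $(e_n)\subset B_E$ satisfies $\|\sum c_ne_n\|\geq c\sum|c_n|$ for some $c>0$ and all finite sums. By the Hahn--Banach theorem it is $(-c,c)$-independent on $B_{E^*}$.
\end{proof}

An independent sequence produces an lsc map that moves every point by a definite amount.

\begin{proposition}\label{lower}
Suppose that the test family $B$ on $X$ contains an $(r,s)$-independent sequence. Then there is an lsc map $\Phi:X\tos X$ with non-empty convex values, all having the same closure, such that
\[
d_B(x,\Phi(x))\geq (s-r)/2\quad\mbox{for all }x\in X.
\]
\end{proposition}
\begin{proof}
Let $(\varphi_n)$ be the sequence, and let $L$ be the closed set of all $x$ such that no $\varphi_n(x)$ lies in $]r,s[$. Define $q:L\to\{0,1\}^{\N}$ by $q(x)_n=0$ if $\varphi_n(x)\leq r$ and $q(x)_n=1$ otherwise. This map is continuous, and it is onto by independence and compactness. By Zorn's lemma and compactness there is a minimal closed set $L_0\subset L$ with $q(L_0)=\{0,1\}^\N$.

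For $a\in\{0,1\}$, let $L^a$ consist of those $x\in L_0$ for which $q(x)_n=a$ for all large $n$. The image under $q$ of the closure of $L^a$ is closed and dense. Hence $L^a$ is dense in $L_0$, by minimality. So the sets $S_a=\co(L^a)$ have the same closure. If $u\in S_0$ and $v\in S_1$, then $\varphi_n(u)\leq r$ and $\varphi_n(v)\geq s$ for large $n$, and therefore $d_B(u,v)\geq s-r$.

Put $\Phi(x)=S_0$ if $d_B(x,S_0)\geq(s-r)/2$, and $\Phi(x)=S_1$ otherwise. The estimate follows from the triangle inequality. For open $V$, the set $\Phi^-(V)$ is empty or equal to $X$, so $\Phi$ is lsc.
\end{proof}

The next example has index zero. It shows that exact fixed points cannot be expected, and that neither closing the values nor selecting approximately leads to approximate fixed points.

\begin{example}\label{ex}
In $\ell_1=c_0^*$ let $X=\{x:~x\geq0,\ \sum_{j\geq1}x_j\leq1\}$ and $J(x)=\{j:~x_j<4^{-j}\}$. Let $\Phi(x)$ be the set of $y\in X$ which vanish outside $J(x)$ and which, if $J(x)$ is infinite, also satisfy $\sum y_j=1$. These sets are non-empty, convex and norm closed, and
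\[
\overline\Phi(x)=\{y\in X:~y\mbox{ vanishes outside }J(x)\}.
\]
Finitely supported points are dense in $\overline\Phi(x)$, and each of them belongs to $\overline\Phi(x')$ for all $x'$ near $x$. Thus $\Phi$ is lsc.

If $x\in\overline\Phi(x)$, then $J(x)$ contains every index, so $\sum x_j\leq1/3$ and $\dist(x,\Phi(x))\geq2/3$. In particular, $\Phi$ has no fixed point.

Moreover, every continuous $g:X\to\ell_1$ satisfies $\sup_x\dist(g(x),\Phi(x))\geq1$. To see this, fix $\eta>0$ and put $x^0=(4^{-j})_j$, $j_0=0$, $r_0=1$. Given $x^{k-1}$, choose $j_k>j_{k-1}$ with $|g(x^{k-1})_{j_k}|<2^{-k}\eta$. Then choose $0<r_k\leq\min\{r_{k-1}/2,4^{-j_k}\}$ such that $|g(x)_{j_k}|<2^{-k}\eta$ whenever $\|x-x^{k-1}\|\leq r_k$. Obtain $x^k$ from $x^{k-1}$ by subtracting $r_k/2$ from the coordinate $j_k$. The limit $x$ of this sequence has $J(x)=\{j_1,j_2,\dots\}$ and $\sum_k|g(x)_{j_k}|\leq\eta$. Hence $\dist(g(x),\Phi(x))\geq1-\eta$.
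\end{example}

\section{Main results}\label{mainsec}

We begin with the general estimate. Fixed points correspond to the case where $T=X$ and $\Gamma$ is the diagonal.

\begin{theorem}\label{main}
Let $T$ be a compact space, $X$ a compact convex set, $B$ a test family on $X$, and $\Phi:T\tos X$ an lsc map with non-empty convex values. Let $\Gamma\subset T\times X$ be closed. Assume one of the following:
\begin{enumerate}
\item $\Gamma$ meets the graph of every continuous map from $T$ to $X$;
\item $X$ is metrizable and $\Gamma$ meets the graph of every continuous selection of $\overline\Phi$.
\end{enumerate}
Then
\[
\inf_{(t,x)\in\Gamma}d_B(x,\Phi(t))\leq\ind(B).
\]
\end{theorem}

The proof uses two lemmas. In the first, we write a selection as an average of selections and repeatedly split each of them into an old part and a new part. The two parts are topologically close, but members of $B$ tell them apart on average. The main point is that, at any coincidence point, the new parts must carry a weight bounded below independently of the step. At a coincidence point of the limit this gives an infinite random sequence of splittings, from which we extract an independent sequence. The extraction by weak limits at the very end is a standard device in the theory of Pettis integration; compare \cite{Tal}.

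\begin{lemma}\label{core}
Let $T$ be a compact space, $Y$ a metrizable compact convex set, $B$ a test family on $Y$ bounded by $1$, and $\eps>0$. Let $\Psi:T\tos Y$ be lsc with non-empty closed convex values, and let $\Gamma\subset T\times Y$ be closed. Assume that
\begin{enumerate}
\item $\Gamma$ meets the graph of every continuous selection of $\Psi$;
\item for every $(t,y)\in\Gamma$, every probability vector $(\alpha_1,\dots,\alpha_m)$ and all open sets $V_1,\dots,V_m$ meeting $\Psi(t)$, there are $w_i\in\Psi(t)\cap V_i$ and $\varphi\in B$ with
\[
\sum_i\alpha_i\varphi(w_i)>\varphi(y)+\eps.
\]
\end{enumerate}
Then $\ind(B)\geq\eps$.
\end{lemma}
\begin{proof}
Regard $Y$ as a norm compact convex subset of $\ell_2$. In this proof $\|\cdot\|$ is the norm of $\ell_2$. Fix $0<\delta<\min\{1,\eps/5\}$.

\emph{Step 1: splitting.} At stage $n\geq0$ we have a finite set $I_n$, a continuous partition of unity $(\lambda_i)_{i\in I_n}$ on $T$, continuous selections $(g_i)_{i\in I_n}$ of $\Psi$, and a number $\eta_n>0$. Then
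\[
b_n=\sum_{i\in I_n}\lambda_ig_i
\]
is a continuous selection of $\Psi$. We start with a single selection, given by Theorem \ref{michael}, and $\eta_0=1$.

To pass to stage $n+1$, consider
\[
T_n=\{t\in T:~\mbox{there is $y$ with }(t,y)\in\Gamma\mbox{ and }d_B(y,b_n(t))\leq\delta\}.
\]
This set is non-empty by assumption 1. It is compact, because $d_B$ is lower semicontinuous. Let $t\in T_n$, with a corresponding point $y$. Apply assumption 2 to the weights $\lambda_i(t)$ and the open balls of radius $\eta_n$ about the points $g_i(t)$. Since $\varphi(y)\geq\varphi(b_n(t))-\delta$, the resulting $w_i$ and $\varphi$ satisfy
\[
\sum_i\lambda_i(t)\big(\varphi(w_i)-\varphi(g_i(t))\big)>\eps-\delta.
\]
By Theorem \ref{michael}, each $w_i$ is the value at $t$ of a continuous selection of $\Psi$, and the strict inequalities persist near $t$.

By compactness we obtain open sets $N_{n,1},\dots,N_{n,m_n}$ covering $T_n$, functions $\varphi_{n,j}\in B$, and continuous selections $g_{(i,j)}$ of $\Psi$ such that, for $1\leq j\leq m_n$ and $t\in N_{n,j}$,
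\begin{align}
&\|g_{(i,j)}(t)-g_i(t)\|<\eta_n\quad\mbox{for all }i\in I_n,\label{close}\\
&\sum_{i\in I_n}\lambda_i(t)\big(\varphi_{n,j}(g_{(i,j)}(t))-\varphi_{n,j}(g_i(t))\big)>\eps-\delta.\label{gap}
\end{align}
Choose continuous functions $\psi_{n,j}\geq0$, vanishing outside $N_{n,j}$, whose sum $p_n=\sum_{j=1}^{m_n}\psi_{n,j}$ is at most $1/2$ on $T$ and equal to $1/2$ on $T_n$. Put
\[
\psi_{n,0}=1-p_n,\quad g_{(i,0)}=g_i,\quad I_{n+1}=I_n\times\{0,\dots,m_n\},\quad\lambda_{(i,j)}=\lambda_i\psi_{n,j}.
\]
This defines $b_{n+1}$. For all $t\in T$ we have
\begin{align}\label{move}
\|b_{n+1}(t)-b_n(t)\|\leq\eta_n\qquad\mbox{and}\qquad d_B(b_{n+1}(t),b_n(t))\leq2p_n(t).
\end{align}

We claim that $p_n(t)>\delta/2$ whenever $(t,b_{n+1}(t))\in\Gamma$. If $t\in T_n$, then $p_n(t)=1/2$. If $t\notin T_n$, then $d_B(b_{n+1}(t),b_n(t))>\delta$ by the definition of $T_n$, and \eqref{move} gives the claim.

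Thus the compact set $\{(t,y)\in\Gamma:~p_n(t)\leq\delta/2\}$ misses the graph of $b_{n+1}$. So there is $\kappa_n>0$ such that
\begin{align}\label{lock}
(t,y)\in\Gamma,\ \ \|y-b_{n+1}(t)\|\leq\kappa_n\quad\Rightarrow\quad p_n(t)>\delta/2.
\end{align}
By uniform continuity we may also require that, for $u,v\in Y$ and $1\leq j\leq m_n$,
\begin{align}\label{unif}
\|u-v\|\leq\kappa_n\quad\Rightarrow\quad|\varphi_{n,j}(u)-\varphi_{n,j}(v)|\leq\delta.
\end{align}
We complete the stage by setting $\eta_{n+1}=\min\{\eta_n,\kappa_n\}/2$. This choice ensures that $\sum_{k>n}\eta_k\leq\kappa_n$ for all $n$.

By \eqref{move}, the maps $b_n$ converge uniformly to a continuous selection $b$ of $\Psi$, and $\|b(t)-b_{n+1}(t)\|\leq\kappa_n$ on $T$. By assumption 1 there is $t$ with $(t,b(t))\in\Gamma$. We fix this $t$ from now on. By \eqref{lock},
\begin{align}\label{weights}
\delta/2<p_n(t)\leq1/2\quad\mbox{for all }n.
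\end{align}

\emph{Step 2: a random point of $Y$.} Take independent random variables $J_n$ and $\sigma_n$, $n\geq0$, realized as the coordinates of a product space. The variable $J_n$ takes values in $\{j\geq1:~\psi_{n,j}(t)>0\}$, the variable $\sigma_n$ takes values in $\{0,1\}$, and
\[
\Prob(J_n=j)=\psi_{n,j}(t)/p_n(t),\qquad\Prob(\sigma_n=1)=p_n(t).
\]
Then $\Prob(\sigma_nJ_n=j)=\psi_{n,j}(t)$ for $0\leq j\leq m_n$. Let $i_0$ be the only element of $I_0$, and put $i_{n+1}=(i_n,\sigma_nJ_n)$. The index $i_n$ has law $(\lambda_i(t))_{i\in I_n}$ and is independent of $J_n$. Define
\[
W_n=g_{i_n}(t),\qquad W_n'=g_{(i_n,J_n)}(t),\qquad F_n=\varphi_{n,J_n}\in B.
\]
Thus $W_{n+1}=W_n$ if $\sigma_n=0$, and $W_{n+1}=W_n'$ if $\sigma_n=1$. Since $t\in N_{n,J_n}$, inequality \eqref{close} shows that $W_n$ converges to a point $W\in Y$ with $\|W-W_{n+1}\|\leq\kappa_n$. By \eqref{unif},
\begin{align}\label{limit}
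|F_n(W)-F_n(W_{n+1})|\leq\delta.
\end{align}

By \eqref{gap}, the variable $F_n(W_n')-F_n(W_n)$ has expectation greater than $\eps-\delta$. It is at most $2$, so it exceeds $\eps-2\delta$ with probability at least $\delta/2$. Round $F_n(W_n)$ up to an integer multiple of $\delta$; only finitely many values can occur. It follows that there are $r\in\R$ and $c>0$ such that the event
\[
\Omega_n=\{F_n(W_n)\leq r,\ \ F_n(W_n')\geq r+\eps-3\delta\}
\]
has probability at least $c$ for infinitely many $n$. By \eqref{limit},
\begin{align}\label{sep}
\begin{array}{ll}
F_n(W)\leq r+\delta&\mbox{on }\Omega_n\cap\{\sigma_n=0\},\\[2pt]
F_n(W)\geq r+\eps-4\delta&\mbox{on }\Omega_n\cap\{\sigma_n=1\}.
\end{array}
\end{align}

\emph{Step 3: extraction.} Write $J=(J_n)_n$. By Fubini's theorem and the reverse Fatou lemma, the expectation of $\limsup_n\Prob(\Omega_n\,|\,J)$ is at least $c$. Fix a value of $J$ for which this upper limit is at least $c$. From now on $\Prob$ refers to $(\sigma_n)_n$ alone. The $F_n$ are now fixed members of $B$, and $\Omega_n$ depends only on $\sigma_0,\dots,\sigma_{n-1}$.

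Choose an infinite set $\mathcal N$ of indices along which $\Prob(\Omega_n)\geq c/2$ and the indicator functions of $\Omega_n$ converge weakly in $L^2(\Prob)$, say to $u\geq0$. The set $S_*=\{u>0\}$ has positive probability.

For every event $S$ and $a\in\{0,1\}$,
\[
\Prob(S\cap\Omega_n\cap\{\sigma_n=a\})-\Prob(\sigma_n=a)\,\Prob(S\cap\Omega_n)\longrightarrow0.
\]
Indeed, the difference vanishes for large $n$ if $S$ depends on finitely many coordinates, and every event can be approximated in measure by such events. By \eqref{weights}, $\Prob(\sigma_n=a)\geq\delta/2$. If $S\subset S_*$ has positive probability, then $\Prob(S\cap\Omega_n)\to\int_Su\,d\Prob>0$ along $\mathcal N$. For such $S$, both sets $S\cap\Omega_n\cap\{\sigma_n=a\}$ therefore have positive probability for all large $n\in\mathcal N$.

Applying this to finitely many sets at a time, we choose $n_1<n_2<\cdots$ in $\mathcal N$ such that
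\[
\Prob\Big(S_*\cap\bigcap_{k=1}^m\big(\Omega_{n_k}\cap\{\sigma_{n_k}=a_k\}\big)\Big)>0
\]
for every $m$ and every $a\in\{0,1\}^m$. Evaluate $W$ at a point of each of these sets. By \eqref{sep}, the sequence $(F_{n_k})$ is $(r+\delta,\,r+\eps-4\delta)$-independent. Hence $\ind(B)\geq\eps-5\delta$, and we let $\delta\to0$.
\end{proof}

The second lemma removes metrizability. A lower bound on the distance to $\Phi(t)$ need not pass to a metrizable quotient, but assumption 2 of Lemma \ref{core} does, if the quotient is chosen suitably.

\begin{lemma}\label{reduction}
Let $T,X,B,\Phi,\Gamma$ be as in case 1 of Theorem \ref{main}, with $B=-B$ bounded by $1$. Suppose that $0<\eps<\eps'$ and that $d_B(x,\Phi(t))>\eps'$ for all $(t,x)\in\Gamma$. Then there are $T',Y,B',\Psi,\Gamma'$ which satisfy the assumptions of Lemma \ref{core} with this $\eps$, and such that $\ind(B')\leq\ind(B)$.
\end{lemma}
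\begin{proof}
A \emph{closed box} is a finite intersection of subsets $\{a\leq h\leq b\}$ of $T$, with $h$ continuous and $a,b$ rational. An \emph{open box} is a finite intersection of subsets $\{a<h<b\}$ of $X$, with $h$ continuous and affine and $a,b$ rational. Every point of $T$ has a base of neighborhoods consisting of closed boxes, and the open boxes form a base of $X$. Below, the letter $A$ denotes closed boxes and the letter $V$ denotes open boxes. We have two covering properties.
\begin{itemize}
\item[(a)] Let $A\subset\Phi^-(V)$, let $H$ be a finite set of continuous affine functions on $X$, and let $n\geq1$. Then there are finitely many pairs $(A_k,V_k)$ such that the $A_k$ cover $A$, $A_k\subset\Phi^-(V_k)$, $\overline{V_k}\subset V$, and each member of $H$ oscillates by at most $1/n$ on $V_k$.
\item[(b)] Let $A\subset\bigcap_{i=1}^m\Phi^-(V_i)$ and let $\alpha$ be a rational probability vector. Then there are finitely many tuples $(A_k,\varphi_k,V_{k1},\dots,V_{km})$, with $\varphi_k\in B$, $V_{ki}\subset V_i$ and $A_k\subset\bigcap_i\Phi^-(V_{ki})$, which have the following property. For each $(t,x)\in\Gamma$ with $t\in A$, there is $k$ with
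\begin{align}\label{witness}
t\in A_k\qquad\mbox{and}\qquad\sum_i\alpha_i\inf_{V_{ki}}\varphi_k>\varphi_k(x)+\eps'.
\end{align}
\end{itemize}
For (a), given $t\in A$, take a small open box about a point of $\Phi(t)\cap V$, and use lower semicontinuity and the compactness of $A$. For (b), given $(t,x)\in\Gamma$ with $t\in A$, pick $z_i\in\Phi(t)\cap V_i$. Since $\sum\alpha_iz_i\in\Phi(t)$, some $\varphi\in B$ satisfies $\sum\alpha_i\varphi(z_i)>\varphi(x)+\eps'$. Small open boxes about the $z_i$, and then a small closed box about $t$, give a tuple for which \eqref{witness} holds on a neighborhood of $(t,x)$. The compactness of $\Gamma\cap(A\times X)$ gives (b).

Countably many functions define only countably many instances of (a) and (b), and the conclusion of each instance involves finitely many functions. Add these functions, repeat the process countably many times, and take the union. We obtain a countable set $\mathcal G$ of continuous functions on $T$ and a countable set $\mathcal F$ of continuous affine functions on $X$ such that (a) and (b) remain true when all boxes are defined by members of $\mathcal G$ and $\mathcal F$, with $H\subset\mathcal F$ and $\varphi_k\in B\cap\mathcal F$. From now on we use only such boxes.

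Let $\rho:T\to\R^{\mathcal G}$ and $\pi:X\to\R^{\mathcal F}$ be the evaluation maps, and put
\[
T'=\rho(T),\quad Y=\pi(X),\quad\Gamma'=(\rho\times\pi)(\Gamma),\quad\Psi(s)=\bigcap_{t\in\rho^{-1}(s)}\overline{\pi(\Phi(t))}.
\]
Then $Y$ is a metrizable compact convex set, $\Gamma'$ is closed, and $\Psi$ has closed convex values. Let $B'$ consist of the coordinate functions on $Y$ indexed by $B\cap\mathcal F$. Clearly $\ind(B')\leq\ind(B)$. The sets $\pi(V)$ form a base of $Y$, and $\pi^{-1}(\pi(V))=V$. A closed box that meets a fiber of $\rho$ contains it. By compactness, if a fiber lies in an open set, then so does some closed box containing that fiber.

We claim that
\begin{align}\label{claim}
\Psi(s)\cap\pi(V)\neq\emptyset\quad\Leftrightarrow\quad\rho^{-1}(s)\subset\Phi^-(V).
\end{align}
The implication from left to right holds because $\pi(V)$ is open. For the converse, repeated use of (a) gives open boxes $V^0=V,V^1,V^2,\dots$ such that $\overline{V^n}\subset V^{n-1}$, $\rho^{-1}(s)\subset\Phi^-(V^n)$, and the first $n$ members of $\mathcal F$ oscillate by at most $1/n$ on $V^n$. The sets $\pi(\overline{V^n})$ shrink to a point $w\in\pi(V)$. If $t\in\rho^{-1}(s)$ and $z_n\in\Phi(t)\cap V^n$, then $\pi(z_n)\to w$. Hence $w\in\Psi(s)$, which proves \eqref{claim}.

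By \eqref{claim}, the set $\Psi^-(\pi(V))=T'\setminus\rho(T\setminus\Phi^-(V))$ is open, and it equals $T'$ for $V=X$. So $\Psi$ is lsc with non-empty values.

We now check assumption 2 of Lemma \ref{core} at $(s,y)=(\rho(t),\pi(x))$, where $(t,x)\in\Gamma$. It suffices to consider open sets $\pi(V_i)$ meeting $\Psi(s)$. Suppose first that $\alpha$ is rational. By \eqref{claim}, there is a closed box $A$ with $\rho^{-1}(s)\subset A\subset\bigcap_i\Phi^-(V_i)$. Take $k$ as in \eqref{witness}. Then $\rho^{-1}(s)\subset A_k$, so \eqref{claim} gives points $w_i\in\Psi(s)\cap\pi(V_{ki})$. Regarding $\varphi_k$ as a member of $B'$, we get $\sum\alpha_i\varphi_k(w_i)>\varphi_k(y)+\eps'$. For arbitrary $\alpha$, apply this to a rational probability vector $\alpha'$ with $\sum|\alpha_i-\alpha_i'|\leq\eps'-\eps$.

Finally, we check assumption 1. Embed $Y$ in $\ell_2$, let $b:T'\to Y$ be continuous, and let $\eta>0$. Cover $Y$ by finitely many open balls of radius $\eta$ with centers $\pi(x_l)$. Take a partition of unity $(\chi_l)$ on $T$ subordinate to their preimages under $b\circ\rho$. The continuous map $g=\sum\chi_lx_l$ satisfies $\|\pi(g(t))-b(\rho(t))\|\leq\eta$ on $T$, and its graph meets $\Gamma$. So $\|y-b(s)\|\leq\eta$ for some $(s,y)\in\Gamma'$. Since $\Gamma'$ is compact and $\eta$ is arbitrary, $\Gamma'$ meets the graph of $b$.
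\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $B=-B$ and that $B$ is bounded by $1$. If the conclusion fails, there are $\eps'>\eps>\ind(B)$ with $d_B(x,\Phi(t))>\eps'$ for all $(t,x)\in\Gamma$.

In case 1, Lemmas \ref{reduction} and \ref{core} give $\ind(B)\geq\eps$, a contradiction. In case 2, we get the same contradiction from Lemma \ref{core} with $\Psi=\overline\Phi$. Its second assumption holds because we can choose $w_i\in\Phi(t)\cap V_i$, and then $\sum\alpha_iw_i\in\Phi(t)$.
\end{proof}

For fixed points we obtain an estimate from both sides.

\begin{corollary}\label{twosided}
Let $B$ be a test family on a compact convex set $X$. Then
\[
\frac12\ind(B)\leq\sup_\Phi\ \inf_{x\in X}d_B(x,\Phi(x))\leq\ind(B),
\]
where $\Phi$ ranges over all lsc maps $X\tos X$ with non-empty convex values. Neither constant can be improved.
\end{corollary}
\begin{proof}
The lower bound is Proposition \ref{lower}. The upper bound is Theorem \ref{main} applied to the diagonal, which meets the graph of every continuous self-map by Theorem \ref{kfg}.

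If $X=[-1,1]^\N$ and $B$ is the set of coordinate functions, then $\ind(B)=2$ and $d_B(0,y)\leq1$ for all $y$. So the first inequality is an equality.

Now let $X$ be the set of probability measures on $[0,1]$ and $B$ the unit ball of $C[0,1]$, so that $\ind(B)\leq2$. Let $\Phi(\mu)$ be the convex hull of the Dirac measures at the points which are not atoms of $\mu$. Each value is dense in $X$, so $\Phi$ is lsc. Moreover $d_B(\mu,\Phi(\mu))=2$ for every $\mu$. So the second inequality is an equality.
\end{proof}

Together with Proposition \ref{ell1}, this gives the announced characterization.

\begin{corollary}\label{char}
For a Banach space $E$, the following are equivalent:
\begin{enumerate}
\item $E$ does not contain $\ell_1$;
\item $\inf_{x\in X}\dist(x,\Ph(x))=0$ for every compact convex set $X\subset E^*$ and every lsc map $\Phi:X\tos X$ with non-empty convex values;
\item statement 2 holds for $X=B_{E^*}$.
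\end{enumerate}
\end{corollary}

We turn to projected solutions. Let $C,Z\subset E^*$ be compact convex sets and let $K:C\tos Z$. Since the norm is lower semicontinuous, $P_C$ has non-empty convex values. Put
\[
M=\{(x,z)\in C\times Z:~x\in P_C(z)\},\qquad D=\{(x,z)\in M:~z\in K(x)\}.
\]
The set $D$ is the one denoted by $\Fix(Q)$ in \cite{CZ}.

\begin{definition}\label{adm}
The map $K$ is \emph{admissible} if $M$ is closed, $K$ is lsc with non-empty convex values, and one of the following holds:
\begin{itemize}
\item[(A)] $E$ is separable, $K$ has closed values and $D$ is closed;
\item[(B)] $K$ has norm closed values and $(x,z)\mapsto\dist(z,K(x))$ is a lower semicontinuous function on $M$.
\end{itemize}
For $\eps>0$ we put $D_\eps=D$ in case (A), and $D_\eps=\{(x,z)\in M:~\dist(z,K(x))\leq\eps\}$ in case (B). If both cases apply, either may be chosen.
\end{definition}

The sets $D_\eps$ are closed, and they decrease to $D$ as $\eps\downarrow0$.

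\begin{remark}
Condition (B) holds if $K$ has a closed graph. The set $M$ is closed if $Z=C$, in which case projected solutions are classical solutions, and also if $E$ is finite dimensional. It is closed as well if $C$ is a norm compact subset of $\ell_p(I)$, $1\leq p<\infty$. This follows from the relation $\|z_a-c\|^p-\|z_a-z\|^p\to\|z-c\|^p$, valid for every $c$ and every bounded net $(z_a)$ converging coordinatewise to $z$.
\end{remark}

The next result is the counterpart of \cite[Theorems 4.1 and 4.5]{CZ}. Recall that $f$ is \emph{properly quasimonotone} on $Z$ if $\min_if(y_i,z)\leq0$ whenever $y_1,\dots,y_m\in Z$ and $z\in\co\{y_1,\dots,y_m\}$.

\begin{theorem}\label{proj}
Suppose that $E$ does not contain $\ell_1$ and that $K:C\tos Z$ is admissible. Let $f:Z\times Z\to\R$ and $L>0$ be such that $f(z,\cdot)$ is $L$-Lipschitz for every $z\in Z$.
\begin{enumerate}
\item Assume that $f(z,z)\geq0$ on $Z$ and that, for each $\eps>0$, the map
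\[
R_\eps(x,z)=\{y\in K(x):~f(z,y)<-\eps\}
\]
is lsc with convex values on $D_\eps$. Then \eqref{QEP} has a projected solution.
\item Assume that $f$ is properly quasimonotone on $Z$ and that, for each $\eps>0$, the map
\[
G_\eps(x,z)=\{y\in K(x):~f(y,z)>\eps\}
\]
is lsc on $D_\eps$. Then \eqref{MQEP} has a projected solution.
\end{enumerate}
\end{theorem}

Theorem \ref{main} enters through the following lemma.

\begin{lemma}\label{bridge}
Suppose that $E$ does not contain $\ell_1$ and that $K$ is admissible. Let $\eps>0$, and let $\Phi_0:D_\eps\tos Z$ be lsc with non-empty convex values and $\Phi_0(x,z)\subset K(x)$. Then, for each $\eta>0$, there is $(x,z)\in D_\eps$ with $\dist(z,\Phi_0(x,z))<\eta$.
\end{lemma}
\begin{proof}
On $T=C\times Z$ define $\Phi=\Phi_0$ on $D_\eps$ and $\Phi(x,z)=K(x)$ elsewhere. This map is lsc with non-empty convex values. By Proposition \ref{ell1}, $\ind(B_E)=0$ on $Z$. If $g:T\to Z$ is continuous, then Theorem \ref{kfg}, applied to $(x,z)\mapsto P_C(z)\times\{g(x,z)\}$, gives $(x,z)\in M$ with $z=g(x,z)$.

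In case (B), apply case 1 of Theorem \ref{main} to $\Gamma=\{((x,z),z):~(x,z)\in M\}$. We get $(x,z)\in M$ with $\dist(z,\Phi(x,z))<\min\{\eps,\eta\}$. This point lies in $D_\eps$, because $\Phi(x,z)\subset K(x)$.

In case (A), the set $Z$ is metrizable. If $g$ is a continuous selection of $\overline\Phi$, then the point given by Theorem \ref{kfg} lies in $D$, since $K$ has closed values. So case 2 of Theorem \ref{main} applies to $\Gamma=\{((x,z),z):~(x,z)\in D\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{proj}]
1. If $y\in R_\eps(x,z)$, then $L\|y-z\|\geq f(z,z)-f(z,y)>\eps$. By Lemma \ref{bridge}, the map $R_\eps$ must therefore be empty at some point of $D_\eps$. So the compact sets
\[
\{(x,z)\in D_\eps:~R_\eps(x,z)=\emptyset\}
\]
are non-empty, and they decrease as $\eps\downarrow0$. Any point of their intersection satisfies \eqref{QEP}.

2. Let $z'$ be a convex combination of points $y_i\in G_\eps(x,z)$. For some $i$ we have $f(y_i,z')\leq0$, and hence $L\|z-z'\|\geq f(y_i,z)-f(y_i,z')>\eps$. The argument of part 1 now applies with $\co(G_\eps)$ in place of $R_\eps$.
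\end{proof}

The assumption on $E$ is necessary for the first part, even for a constant self-map.

\begin{proposition}\label{necessary}
If $E$ contains $\ell_1$, then there are a compact convex set $C=Z\subset E^*$ and a bifunction $f$ such that, with $K(x)=C$ for all $x$, all the other assumptions of part 1 of Theorem \ref{proj} hold, but \eqref{QEP} has no projected solution.
\end{proposition}
\begin{proof}
Propositions \ref{ell1} and \ref{lower} give $c>0$ and a convex-valued map $\Phi$ with $\dist(z,\Phi(z))\geq c$, all of whose values have the same non-empty closure $C$. The constant map $K$ satisfies Definition \ref{adm} with (B). For $z,y\in C$ put
\[
f(z,y)=\dist(y,\Phi(z))-c.
\]
Then $f(z,z)\geq0$, and $f(z,\cdot)$ is convex and $1$-Lipschitz. The values of $R_\eps$ are all empty if $\eps\geq c$, and all dense in $C$ if $\eps<c$. So $R_\eps$ is lsc. There is no solution, since $f(z,y)=-c$ for $y\in\Phi(z)$.
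\end{proof}

\begin{remark}
Theorem \ref{proj} does not contain the finite dimensional theorems of \cite{CZ}. It requires a Lipschitz condition and closed values of $K$, and it uses all the levels $\eps>0$ rather than the level $0$ alone. These conditions are what turn approximate fixed points into exact solutions.
\end{remark}

\section{Applications}\label{appl}

\subsection{Quasi-variational inequalities}

Let $A:Z\to E^{**}$. A projected solution of the Stampacchia (respectively, Minty) quasi-variational inequality is a projected solution of \eqref{QEP} (respectively, \eqref{MQEP}) for
\[
f_A(z,y)=\langle A(z),y-z\rangle.
\]
If $A$ is bounded, then $f_A$ is uniformly Lipschitz in $y$, although the functionals $A(z)$ need not be weak$^*$ continuous. Moreover, $f_A$ is affine in $y$ and vanishes on the diagonal. So Theorem \ref{proj} gives the following result.

\begin{corollary}
Suppose that $E$ does not contain $\ell_1$, that $K:C\tos Z$ is admissible, and that $A:Z\to E^{**}$ is bounded.
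\begin{enumerate}
\item If $(x,z)\mapsto\{y\in K(x):~\langle A(z),y-z\rangle<-\eps\}$ is lsc on $D_\eps$ for every $\eps>0$, then the Stampacchia quasi-variational inequality has a projected solution.
\item If $f_A$ is properly quasimonotone on $Z$ and $(x,z)\mapsto\{y\in K(x):~\langle A(y),z-y\rangle>\eps\}$ is lsc on $D_\eps$ for every $\eps>0$, then the Minty quasi-variational inequality has a projected solution.
\end{enumerate}
\end{corollary}

\subsection{GNEPs}

Consider $p$ players. Let $E$ be the $\ell_2$-sum of Banach spaces $E_1,\dots,E_p$, let $C_\nu,Z_\nu\subset E_\nu^*$ be compact convex sets, and put $C=\prod_\nu C_\nu$ and $Z=\prod_\nu Z_\nu$. Player $\nu$ has a cost function $\theta_\nu:Z\to\R$ and a feasible set $K_\nu(x^{-\nu})\subset Z_\nu$, where $x^{-\nu}$ collects the strategies of the other players. Put $K(x)=\prod_\nu K_\nu(x^{-\nu})$.

Following \cite{ASV}, a point $x\in C$ is a projected solution of this generalized Nash equilibrium problem (GNEP) if there is $z$ with $(x,z)\in D$ such that, for each $\nu$, the point $z^\nu$ minimizes $\theta_\nu(\cdot,z^{-\nu})$ on $K_\nu(x^{-\nu})$. We do not pass through the Nikaid\^o--Isoda bifunction, so quasiconvexity is enough.

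\begin{theorem}
Suppose that $E$ does not contain $\ell_1$, that $K$ is admissible, and that $L>0$. Assume that, for each $\nu$,
\begin{enumerate}
\item $\theta_\nu(\cdot,z^{-\nu})$ is quasiconvex and $L$-Lipschitz for every $z\in Z$;
\item for every $\eps>0$, the map
\[
R_{\nu,\eps}(x,z)=\{y\in K_\nu(x^{-\nu}):~\theta_\nu(y,z^{-\nu})<\theta_\nu(z)-\eps\}
\]
is lsc on $D_\eps$.
\end{enumerate}
Then the GNEP has a projected solution.
\end{theorem}
\begin{proof}
Let $N_\eps$ be the set of points of $D_\eps$ at which all the maps $R_{\nu,\eps}$ are empty. These compact sets decrease as $\eps\downarrow0$, and a point of their intersection gives a projected solution. So it suffices to show that $N_\eps\neq\emptyset$.

Suppose that $N_\eps=\emptyset$. Then the relatively open sets $\{R_{\nu,\eps}\neq\emptyset\}$ cover the compact set $D_\eps$. They therefore contain closed sets $A_\nu$ which still cover it. Define $\Phi_\nu$ on $D_\eps$ to be $R_{\nu,\eps}$ on $A_\nu$ and $K_\nu(x^{-\nu})$ elsewhere. Each $K_\nu$ is lsc, because $K$ is lsc with non-empty values. Hence $\Phi_0=\prod_\nu\Phi_\nu$ is lsc with non-empty convex values, and $\Phi_0(x,z)\subset K(x)$.

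Every $(x,z)\in D_\eps$ lies in some $A_\nu$. For this $\nu$ and every $y\in\Phi_0(x,z)$, we have $\|y-z\|\geq\|y^\nu-z^\nu\|>\eps/L$. This contradicts Lemma \ref{bridge}.
\end{proof}

\end{document}
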